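# The Price of Overlap: Limits of Dataset Aggregation and Exact Unlearning When Clients Share Data Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear combinations of local Gibbs measures reproduce centralized training when the local datasets are disjoint, but they count a shared data point several times. This paper determines how much of the resulting loss can be repaired by an arbitrary interactive protocol. Each of $K$ clients holds about $m$ data points, of which at most a fraction $\delta$ is also held by other clients. In the worst case, and up to logarithmic factors, the $K$ datasets are worth only: (a) $\min\{Km,\ m(1+\varepsilon\sqrt K)/\delta\}$ data points if the messages are $\varepsilon$-differentially private with $\varepsilon\le1$, however large $m$ is and however long the clients communicate; and (b) $\min\{Km,\ (m+B)/\delta\}$ data points if $B$ bits are exchanged. Both limits are attained in mean estimation by two-round protocols. For a generic overlap pattern and sublinear communication, the best log-linear combination is shown to be optimal among all protocols, including the constant. In the same regime, the optimal way to unlearn the data points of one client is to discard every client that overlaps with it. The converses rest on an inequality for protocols whose inputs are shared along a tree.

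## I. Introduction

A basic promise of federated and decentralized learning is that clients can learn as well as if their datasets were pooled, without disclosing those datasets. Bermudez, Perlaza and Esnaola [1], [2] give this promise an exact form. Each client trains a Gibbs probability measure on its own data. Nesting these measures, or combining them log-linearly, produces the Gibbs measure of the concatenated data. They also observe [1, Sec. V-B] that a data point belonging to two datasets receives the sum of two weights.

Concatenation is therefore the right benchmark only for disjoint datasets, and datasets are often not disjoint. A patient visits several hospitals, a document is collected by several crawlers, and a measurement reaches several nodes of a sensor network. The proper benchmark is then training on the union, while no client knows which of its points are held by others. In data fusion this is the double-counting problem, whose standard remedies are conservative log-linear rules [3], [4].

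This work asks whether any protocol can recover the performance of the union without disclosing the data points. The answer is negative, and the loss is determined up to logarithmic factors. Suppose that each of $K$ clients holds about $m$ points, at most a fraction $\delta\le 1/2$ of which is shared. The union then has between $Km/2$ and $Km$ points. The *effective sample size* of a protocol is the number of independent data points that carry as much Fisher information as its messages. For mean estimation, its optimal value is as follows, up to logarithmic factors.

| Constraint on the messages | Disjoint datasets | Worst-case overlap |
|---|---|---|
| $\varepsilon$-differential privacy, $m^{-1/2}\le\varepsilon\le 1$ | $Km$ | $\min\{Km,\ m(1+\varepsilon\sqrt K)/\delta\}$ |
| $B\gtrsim K\log (Km)$ bits | $Km$ | $\min\{Km,\ (m+B)/\delta\}$ |

### A. Aggregation under Privacy and Communication Constraints

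The first constraint is differential privacy of the messages. Minimax theory under this constraint has been developed for independent local datasets [5]–[7], and for features split across parties whose records are already aligned [8]. Algorithms for individuals present at several clients appear in [9]. For independent datasets and a scalar mean, the cost of privacy becomes negligible as $m$ grows.

Theorem 1 shows that overlap destroys this property. For fixed $\varepsilon$ and $\delta$, the $K$ datasets can be worth only $O(\sqrt K\log K)$ datasets, for every $m$ and every statistical model. The scale $\sqrt K/\varepsilon$ is the known error of privately counting $K$ bits [10], [11]. That fact limits the detection of one duplicate. It does not exclude a collective correction based on all $Km$ points, and Theorem 1 excludes this as well.

The second constraint is the number of bits. Converses for interactive estimation from independent datasets appear in [12], [13], and the use of Fisher information here follows [13]. Counting distinct elements across clients is known to be expensive [14], but estimating a population mean does not obviously require such a count. Theorem 2 shows that, for fixed $\delta$ and large $K$, centralized accuracy requires disclosing a constant amount of information per data point. For disjoint datasets, $O(\log m)$ bits per client suffice.

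Both theorems follow from Lemma 1. Its closest antecedent is the two-party inequality of Hadar, Liu, Polyanskiy and Shayevitz [15] for estimating correlations, which is related to the Gap-Hamming problem [16] and to two-party privacy [17]. Lemma 1 treats many parties whose inputs are shared along a tree, and it accounts separately for the leakage of each input bit. Its use of opposite orderings for the two sides is a standard device in direct-sum arguments [18].

### B. Log-Linear Combinations and Exact Machine Unlearning

The best *linear* combination of overlapping studies is classical in meta-analysis [19]. Theorem 3 shows that, for generic overlap patterns, nonlinear and interactive protocols cannot improve on it unless they disclose an amount of information proportional to the sample size. This is a converse for the operation studied in [1].

In [1], a client is unlearned by cancelling its Gibbs measure. Under overlap, copies of its data points survive at other clients. Theorem 5 determines the optimal performance when these copies must be forgotten too.

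### C. Organization of the Paper

Section II describes the model. Section III states the converses, and Section IV presents the tools behind them. Section V gives the matching minimax risks, and Section VI treats unlearning. Section VII lists what remains open. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural unless a base is shown. Throughout, $K\ge2$, $[K]=\{1,\dots,K\}$ and $L=\lceil\log_2K\rceil$. Probability measures are identified with their densities. The relative entropy is $\mathsf D(q\|q')$, and $\mathsf h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. The Hellinger distance $\mathsf h$ is a metric, $\mathsf h^2$ is convex, and

$$\frac12\int\frac{(q-q')^2}{q+q'}\le \mathsf h^2(q,q')\le \mathsf D(q\|q').\tag{1}$$

Mecke's formula [20, Ch. 4] states that a Poisson process $U$ with a finite atomless intensity measure $\mu$ satisfies, for every measurable $F\ge0$,

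$$\mathbb E\sum_{u\in U}F(u,U\setminus\{u\})=\int \mathbb E\,F(u,U)\,\mathrm d\mu(u).\tag{2}$$

### B. Overlapping Datasets

A data point is a pair $z=(x,y)$. The *content* $y$, such as a pattern with its label, has law $P_Y$ on a Borel set $\mathcal Y\subseteq\mathbb R^d$. The *identifier* $x$ is uniform on $[0,1]$ and independent of $y$. The law of $z$ is denoted by $P$. Two copies of a point are recognized as soon as they are compared, so no converse below relies on a difficulty in matching records. A Poisson process *of rate* $u$ has intensity $uP$.

**Definition 1 (Overlap Profile).** A profile is a family $\nu=(\nu_S)$ of nonnegative reals indexed by the nonempty sets $S\subseteq[K]$. Let $Z_S$ be independent Poisson processes of rates $\nu_S$. Client $k$ holds the unordered set $D_k=\bigcup_{S\ni k}Z_S$. The union of the datasets is $D_0=\bigcup_kD_k$.

For $m\in\mathbb N$ and $\delta\in(0,1/2]$, let

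$$\mathcal V(K,m,\delta)=\Big\{\nu:\ \sum_{S\ni k}\nu_S=m\ \text{ and }\ \nu_{\{k\}}\ge(1-\delta)m\ \text{ for all }k\Big\}.$$

For these profiles, $Km/2\le\mathbb E|D_0|\le Km$.

### C. Protocols

**Definition 2 (Protocol).** The clients write bits on a public board. A public random seed and the bits written so far determine whether the protocol stops and, if not, who writes next. The bit written by client $k$ depends on the seed, the board, $D_k$ and that client's private randomness. The protocol stops almost surely on every $K$-tuple of finite datasets. The *transcript* $\Pi$ consists of the seed and the final board. The output is a function of $\Pi$.

The number of rounds is unrestricted. With respect to a fixed $\sigma$-finite measure, the transcript has the conditional density

$$\pi\mapsto\prod_{k=1}^K\psi_k(\pi,D_k),\tag{3}$$

where $\psi_k(\pi,D_k)$ is the probability that the private randomness of client $k$ is consistent with $\pi$. The *disclosed information* is the mutual information $\mathsf I=I(\Pi;D_1,\dots,D_K)$. Given the seed, the possible final boards form a prefix-free set. Hence an expected length of at most $B$ bits implies $\mathsf I\le B\log2$.

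**Definition 3 (Privacy [21]).** A protocol is $(\varepsilon,\eta)$-private if the following holds. Whenever two inputs differ by the addition or removal of one data point at one client, the corresponding laws $q,q'$ of $\Pi$ satisfy $q(E)\le e^\varepsilon q'(E)+\eta$ for all events $E$.

Protecting an individual simultaneously at all clients is a stronger requirement, so the converses apply to it as well. The privacy level enters the results through

$$\chi=\chi(\varepsilon)=(e^\varepsilon-1)(1-e^{-\varepsilon})=4\sinh^2(\varepsilon/2).$$

This is of order $\varepsilon^2$ for $\varepsilon\le1$, and of order $e^\varepsilon$ otherwise.

### D. Effective Sample Size

A *score* is a function $\phi:\mathcal Y\to\mathbb R$ with mean zero and variance one under $P_Y$. The notation $\phi(z)$ stands for $\phi(y)$.

**Definition 4 (Effective Sample Size).** The effective sample size of a protocol for the score $\phi$ is

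$$\mathsf J(\phi)=\mathbb E\Big[\Big(\mathbb E\Big[\sum_{z\in D_0}\phi(z)\,\Big|\,\Pi\Big]\Big)^2\Big]\le \mathbb E|D_0|.\tag{4}$$

To justify the name, let $P_Y$ vary in a smooth one-parameter family whose log-likelihood has derivative $\sqrt F\phi$ at the current parameter. One data point then has Fisher information $F$. The log-likelihood of the datasets has derivative $\sqrt F\sum_{z\in D_0}\phi(z)$. The corresponding derivative for $\Pi$ is the conditional expectation of this quantity. Hence $\Pi$ has Fisher information $F\,\mathsf J(\phi)$.

## III. Main Results

This section presents three converses. Each holds even if the protocol knows the profile.

### A. Privacy Constraints

**Theorem 1.** For all $K\ge2$, $m\in\mathbb N$, $\delta\in(0,1/2]$ and $\varepsilon>0$, there is a profile in $\mathcal V(K,m,\delta)$ with the following property. For every $\eta\ge0$, every $(\varepsilon,\eta)$-private protocol, every $P_Y$ and every score $\phi$,

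$$\mathsf J(\phi)\le N_\star\triangleq\frac m\delta\Big(4+23L\sqrt{K\chi}+256L^2K\eta\Big).\tag{5}$$

*Proof:* See Appendix C. ∎

The ratio $N_\star/(Km)$ does not depend on $m$, so the loss persists for arbitrarily large local datasets. The bound is also uniform over scores, which has the following consequence.

**Corollary 1.** In the setting of Theorem 1, let $q$ and $q'$ be the laws of $\Pi$ under any two content distributions $P_Y$ and $P_Y'$. Then

$$\mathsf h^2(q,q')\le4N_\star\,\mathsf h^2(P_Y,P_Y').$$

*Proof:* See Appendix C. ∎

For $n$ independent samples, the same inequality holds with $n$ in place of $4N_\star$. Every lower bound derived from that inequality by the methods of Le Cam or Assouad therefore holds here with sample size $4N_\star$.

### B. Communication Constraints

**Theorem 2.** For all $K\ge2$, $m\in\mathbb N$, $\delta\in(0,1/2]$ and $H\in[L]$, there is a profile in $\mathcal V(K,m,\delta)$ with the following property. For every protocol, every $P_Y$ and every bounded score $\phi$,

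$$\mathsf J(\phi)\le\frac1\delta\Big(2^{L-H+2}m+256H^2\|\phi\|_\infty^2\,\mathsf I\Big).\tag{6}$$

*Proof:* See Appendix D. ∎

With $H=L$, the number of clients enters (6) only through $L^2$. A smaller $H$ removes this logarithm at the level of centralized accuracy. Fix $\gamma\in(0,1)$, let $K\ge16/(\gamma\delta)$, and take $H=\lceil\log_2(16/(\gamma\delta))\rceil$. Then $\mathsf J(\phi)\ge\gamma Km$ forces

$$\mathsf I\ge \frac{\gamma\delta}{512H^2\|\phi\|_\infty^2}\,Km .$$

### C. Optimality of Normalized Log-Linear Combinations

Let client $k$ train the Gibbs measure with density proportional to $\exp(-\sum_{z\in D_k}\ell(z,\vartheta))$, where $\ell$ is a loss function and $\vartheta$ is the model. The normalized log-linear combination of these measures with coefficients $\alpha\in\mathbb R^K$ has density proportional to

$$\exp\Big(-\sum_S\alpha_S\sum_{z\in Z_S}\ell(z,\vartheta)\Big),\qquad \alpha_S=\sum_{k\in S}\alpha_k;\tag{7}$$

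see [1, Sec. V-B]. The number of equally weighted points that matches the best such weighting is

$$N(\nu)=\max_{\alpha\neq0}\frac{\big(\sum_S\nu_S\alpha_S\big)^2}{\sum_S\nu_S\alpha_S^2}.\tag{8}$$

A profile is *hereditary* if $\nu_{\{k\}}>0$ for all $k$, and $\nu_S>0$ implies $\nu_{S'}>0$ for all nonempty $S'\subseteq S$. In particular, every profile with positive entries is hereditary.

**Theorem 3.** For every hereditary profile $\nu$, there is a constant $C_\nu$ with the following property. Under the profile $t\nu$, for any $t>0$, every protocol, every $P_Y$ and every bounded score satisfy

$$\sqrt{\mathsf J(\phi)}\le\sqrt{tN(\nu)}+C_\nu\|\phi\|_\infty\sqrt{\mathsf I}.\tag{9}$$

*Proof:* See Appendix E. ∎

By the Cauchy–Schwarz inequality, a hereditary profile satisfies $N(\nu)=\sum_S\nu_S$ only if there is no overlap. Hence any overlap makes full centralized efficiency unattainable with $\mathsf I=o(t)$. For two clients with $\nu_{\{1\}}=\nu_{\{2\}}=\nu_{\{1,2\}}$, the optimal efficiency is $8/9$.

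## IV. Protocols on a Tree

A change of $P_Y$ affects all the data points. The proofs split this change into two parts. The first affects only a small set of widely shared points, and thus carries little Fisher information. The second leaves the law of each individual dataset unchanged and alters only the correlations between datasets. This section bounds what a protocol can learn about the second part.

### A. Correlations Hidden from Every Party

Consider a finite rooted tree in which each internal node has a left and a right child. Each internal node $v$ has a finite, totally ordered index set $U_v$, and these sets are disjoint. Each index $i$ carries two signs $A_i$ and $A_i'$. All signs are independent and uniform on $\{-1,1\}$.

For a node $v$, let $C_v$ collect the following signs from each strict ancestor $u$: the signs $(A_i)_{i\in U_u}$ if $v$ is in the left subtree of $u$, and the signs $(A'_i)_{i\in U_u}$ otherwise.

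**Lemma 1.** Suppose that, given the signs, $\Pi$ has a density of the form $\prod_{k\text{ leaf}}f_k(\pi,C_k)$. For $i\in U_v$, let

$$a_i=\mathbb E\big[A_i\mid\Pi,C_v,(A_j)_{j\in U_v,\,j<i}\big],\qquad a'_i=\mathbb E\big[A'_i\mid\Pi,C_v,(A'_j)_{j\in U_v,\,j>i}\big].$$

Then, for all reals $c_i$,

$$\mathbb E\Big[\Big(\mathbb E\Big[\sum_ic_iA_iA_i'\,\Big|\,\Pi\Big]\Big)^2\Big]\le\sum_ic_i^2\,\mathbb E\big[a_i^2+a_i'^2\big].\tag{10}$$

Moreover, $\sum_i\mathbb E[a_i^2+a_i'^2]\le2I(\Pi;\text{all signs})$.

*Proof:* See Appendix A. ∎

The next lemma allows the sum in (4) to be rewritten using hidden variables.

**Lemma 2.** Let $\mu$ be a finite measure on a finite set of marks $\omega$, each of which determines a possibly empty set $S(\omega)\subseteq[K]$. Let pairs $(z,\omega)$ form a Poisson process with intensity $P\otimes\mu$, and give $z$ to the clients in $S(\omega)$. The datasets then have the profile $\nu_S=\mu\{S(\omega)=S\}$. If a function $c$ and reals $w_S$ satisfy $\int_{\{S(\omega)=S\}}c\,\mathrm d\mu=w_S\nu_S$ for all nonempty $S$, then

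$$\mathbb E\Big[\sum_{(z,\omega)}c(\omega)\phi(z)\,\Big|\,\Pi\Big]=\mathbb E\Big[\sum_Sw_S\sum_{z\in Z_S}\phi(z)\,\Big|\,\Pi\Big].$$

*Proof:* Given the processes $Z_S$, the mark of a point of $Z_S$ has law $\mu(\cdot\mid S(\omega)=S)$, under which $c$ has mean $w_S$. The points given to nobody are independent of the datasets, and their contribution has mean zero because $\phi$ does. Finally, $\Pi$ depends on the marked process only through the datasets. ∎

### B. A Hierarchical Overlap Profile

Place the clients at $K$ of the $2^L$ leaves of a complete binary tree. The other leaves hold nothing and never write. Leaves have height zero, and $\mathcal K_v$ is the set of clients below the node $v$.

Fix $H\in[L]$ and $p\in(0,1/2]$. To *offer* a point to $v$ is to give it to each client in $\mathcal K_v$ independently with probability $p$. The data are generated from three independent sources.

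- **(a)** Each client has a Poisson process of *candidates*, of rate $2(1-\delta)m$. It keeps each candidate according to a fair coin.
- **(b)** Each node $v$ of height $l\in[H]$ has a Poisson process $U_v$ of rate $\mu_1=\delta m/(pH)$. Each $z\in U_v$ has independent uniform signs $A_z,A_z'$. It is offered to the left child if $A_z=1$, and to the right child if $A'_z=1$.
- **(c)** Each node $v$ of height $H$ has a Poisson process $V_v$ of rate $\mu_2=\delta m/(2p)$. Its points are offered to $v$.

A client receives on average $(1-\delta)m+H\mu_1p/2+\mu_2p=m$ points, so this profile belongs to $\mathcal V(K,m,\delta)$.

For $x\in[0,1]$, let $\mathcal G_x$ contain all the variables in (b) and (c), all the candidates, and the coins of the candidates whose identifiers are smaller than $x$. Let $q_x$ be the conditional law of $\Pi$ given $\mathcal G_x$. For $z=(x,y)$, let $q_x^{k,z}$ be the same conditional law when $z$ is inserted into $D_k$ before the protocol is run. The visibility of such an insertion is measured by

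$$d_k(z)=\mathbb E\,\mathsf D_p(q_x,q_x^{k,z}),\qquad \mathsf D_p(q,q')\triangleq\mathsf D\big(q\,\|\,(1-p)q+pq'\big).$$

**Lemma 3.** Under the hierarchical profile, every protocol and every score satisfy

$$\mathsf J(\phi)\le\frac{m}{p\delta}\Big(2^{L-H+1}+64H^2\sum_{k=1}^K\int\phi^2d_k\,\mathrm dP\Big).\tag{11}$$

*Proof:* See Appendix B. ∎

Privacy bounds $d_k$ pointwise, which gives Theorem 1. The disclosed information bounds $d_k$ on average, which gives Theorem 2.

## V. Minimax Risk in Supervised Machine Learning

This section shows that the converses are attained in the simplest learning problem. Let $\mathcal Y=\{-1,1\}$, let $\theta\in[-1,1]$ be the unknown mean of $P_Y$, and let $\ell(z,\vartheta)=(y-\vartheta)^2$. An output $\hat\theta\in[-1,1]$ has excess risk $\mathbb E(\hat\theta-\theta)^2$. With the Lebesgue reference measure, the local Gibbs measure is Gaussian. It is determined by two integers, namely the number of local points and the sum of their labels.

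Let $\mathcal E_{\rm priv}$ be the infimum, over $(\varepsilon,\eta)$-private protocols, of the largest excess risk over $\theta$ and $\nu\in\mathcal V(K,m,\delta)$. Define $\mathcal E_{\rm com}$ in the same way for protocols whose expected length is at most $B$ bits for all such $\theta$ and $\nu$.

**Theorem 4.** There are absolute constants $c,C>0$ for which the following statements hold.

(i) If $m\varepsilon^2\ge1$ and $0\le\eta\le1/(KL^2)$, then

$$c\Big(\frac1{Km}+\frac{\delta}{m(1+L\sqrt{K\chi})}\Big)\le\mathcal E_{\rm priv}\le C\Big(\frac1{Km}+\frac{\delta}{m(1+\sqrt{K\chi})}\Big).$$

(ii) If $B\ge CK\log(2Km)$, then

$$c\Big(\frac1{Km}+\frac{\delta}{m+L^2B}\Big)\le\mathcal E_{\rm com}\le C\Big(\frac1{Km}+\frac{\delta}{m+B/\log(2Km)}\Big).$$

(iii) Let $\nu$ be hereditary and known, and consider the profile $t\nu$ as $t\to\infty$. Every sequence of protocols with $\sup_\theta\mathsf I=o(t)$ has worst-case excess risk at least $(1-o(1))/(tN(\nu))$. The mean of the best combination (7) attains this value with $O(\log t)$ bits.

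*Proof:* See Appendix F. ∎

The protocols for (i) and (ii) have two rounds and do not know the profile. The first round discards ranges of identifiers that appear to be held by many clients. The second round combines the Gibbs measures trained on the remaining points.

By (i), for fixed $\delta$ and growing $K$, the privacy level needed for the centralized rate $1/(Km)$ is $\varepsilon=(1+o(1))\log K$. Without overlap, or with a trusted curator, any $\varepsilon\ge m^{-1/2}$ suffices.

## VI. Exact Machine Unlearning

Suppose that client $j$ asks for its data points to be forgotten wherever they are held. Exact unlearning makes the law of the output a function of the retained datasets $D_k\setminus D_j$. These are independent of the processes $(Z_S)_{S\ni j}$, so exact unlearning implies the following weaker property.

**Definition 5 (Unlearning a Client).** An output $O$ unlearns client $j$ if, for every $P_Y$, it is independent of $(Z_S)_{S\ni j}$.

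No condition is imposed on the transcript. Let $\mathsf J_O(\phi)$ be defined by (4) with $O$ in place of $\Pi$. Let $N_{-j}(\nu)$ be the maximum in (8) restricted to vectors with $\alpha_j=0$ and with $\alpha_k=0$ whenever $\nu_{\{j,k\}}>0$. It is set to zero if no nonzero vector remains.

**Theorem 5.** Let $\nu$ be hereditary. There is a constant $C_\nu'$ such that, under the profile $t\nu$, every output that unlearns client $j$ satisfies, for every bounded score,

$$\sqrt{\mathsf J_O(\phi)}\le\sqrt{tN_{-j}(\nu)}+C'_\nu\|\phi\|_\infty\sqrt{\mathsf I}.\tag{12}$$

In the problem of Section V, suppose that $N_{-j}(\nu)>0$. Then the optimal worst-case excess risk of such outputs, subject to $\sup_\theta\mathsf I=o(t)$, is $(1+o(1))/(tN_{-j}(\nu))$.

*Proof:* See Appendices E and F. ∎

With sublinear disclosure, nothing improves on discarding every client that overlaps with $j$ and combining the others log-linearly. If $j$ overlaps with all clients, however slightly, then $N_{-j}(\nu)=0$. The unlearned model is then worth $O(\mathsf I)$ data points, regardless of how many points are retained.

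## VII. Conclusion

Centralized performance without disclosure of the data has been shown to depend on the disjointness of the local datasets. Under a fixed fraction of overlap, and up to logarithmic factors, $K$ private datasets are worth $\sqrt K$ datasets, and $B$ bits are worth $B$ data points. When the disclosed information is sublinear, log-linear combinations of Gibbs measures are optimal for both aggregation and unlearning.

Three limitations remain. The bounds in Theorem 4(i) and (ii) differ by logarithmic factors. Theorems 3 and 5 are proved only for hereditary profiles. Finally, privacy is required against an unbounded observer of all messages. Theorem 1 therefore does not cover trusted intermediaries or cryptographic protocols, and shows instead that some such assumption is needed to avoid the loss.

## References

[1] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "A unified framework for training-dataset aggregation and exact machine unlearning via Gibbs probability measures," arXiv:2611.05544, 2026.

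[2] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "Decentralized machine learning with centralized performance guarantees via Gibbs algorithms," arXiv:2604.20492, 2026.

[3] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conf.*, 1997.

[4] T. Bailey, S. Julier, and G. Agamennoni, "On conservative fusion of information with unknown non-Gaussian dependence," in *Proc. FUSION*, 2012.

[5] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *Proc. ICLR*, 2023.

[6] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," arXiv:2406.06755, 2024.

[7] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656, 2026.

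[8] A. Auddy, T. T. Cai, and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," arXiv:2612.06230, 2026.

[9] F. Kato, L. Xiong, S. Takagi, Y. Cao, and M. Yoshikawa, "Uldp-FL: Federated learning with across-silo user-level differential privacy," *Proc. VLDB Endow.*, vol. 17, 2024.

[10] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," in *Proc. CRYPTO*, 2008.

[11] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," in *Proc. ESA*, 2012.

[12] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[13] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

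[14] D. P. Woodruff and Q. Zhang, "An optimal lower bound for distinct elements in the message passing model," in *Proc. SODA*, 2014.

[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[16] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, 2012.

[17] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. FOCS*, 2010.

[18] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[19] D.-Y. Lin and P. F. Sullivan, "Meta-analysis of genome-wide association studies with overlapping subjects," *Am. J. Hum. Genet.*, vol. 85, 2009.

[20] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

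[21] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

## Appendix A: Proof of Lemma 1

Fix an internal node $v$, and split the signs outside $C_v$ into three groups. The group $\mathcal L_v$ consists of $(A_i)_{i\in U_v}$ and all signs attached to nodes in the left subtree of $v$. The group $\mathcal R_v$ consists of $(A'_i)_{i\in U_v}$ and all signs attached to nodes in the right subtree. The group $\mathcal O_v$ contains the rest. For every leaf $k$, the collection $C_k$ lies in the union of $C_v$ and one of these groups. By Bayes' rule, the three groups are independent given $(\Pi,C_v)$.

For $i\in U_v$, let $\xi_i=(A_i-a_i)(A_i'-a_i')$. The first factor is a function of $(\Pi,C_v,\mathcal L_v)$, and the second is a function of $(\Pi,C_v,\mathcal R_v)$. Each has mean zero given $(\Pi,C_v)$. Conditional independence yields $\mathbb E[\xi_i\mid\Pi]=0$ and

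$$\mathbb E[\xi_i^2]=\mathbb E[\xi_iA_iA_i']=\mathbb E[(1-a_i^2)(1-a_i'^2)].\tag{13}$$

Let $j\in U_u$ with $j\ne i$, and let $F$ be either $\xi_j$ or $A_jA_j'$. Then $\mathbb E[\xi_iF]=0$ in each of the following cases.

- If $u\neq v$, then $F$ is a function of $\Pi$, $C_u$ and the signs attached to $u$. These signs, together with $C_u$, avoid $\mathcal L_v$ or avoid $\mathcal R_v$. Averaging over the avoided group gives zero.
- If $u=v$ and $j<i$, then $F$ is the product of a function of $(\Pi,C_v,\mathcal R_v)$ and a function of the variables on which $a_i$ is conditioned. The expectation given $(\Pi,C_v)$ factorizes, and the factor containing $A_i-a_i$ is zero.
- If $u=v$ and $j>i$, the same argument applies to the factor containing $A_i'-a_i'$.

Let $G=\sum_ic_iA_iA_i'$ and $\Xi=\sum_ic_i\xi_i$. Since $\mathbb E[G\mid\Pi]=\mathbb E[G-\Xi\mid\Pi]$, and the products $A_iA_i'$ are orthonormal,

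$$\mathbb E\big[(\mathbb E[G\mid\Pi])^2\big]\le\mathbb E(G-\Xi)^2=\sum_ic_i^2\big(1-\mathbb E\xi_i^2\big).$$

Together with (13), this proves (10).

For the last claim, list the signs so that ancestors come before descendants. Within a node, list the $A_i$ in increasing order and then the $A'_i$ in decreasing order. The signs on which $a_i$ is conditioned all precede $A_i$. Jensen's and Pinsker's inequalities give

$$\mathbb Ea_i^2\le2I(A_i;\Pi\mid\text{preceding signs}),$$

and likewise for $a_i'$. The chain rule completes the proof. ∎

## Appendix B: Proof of Lemma 3

*Step 1: Rewriting the sum in (4).* For nonempty $S$, let $\Lambda_l(S)$ be the sum, over nodes $v$ of height $l$, of the probability that a point offered to $v$ reaches exactly the clients in $S$. Offering a point to both children of $v$ is the same as offering it to $v$. Hence the profile is

$$\nu=\frac{(1-\delta)m}{p}\Lambda_0+\frac{\mu_1}4\sum_{l=1}^H(\Lambda_l+\Lambda_{l-1})+\mu_2\Lambda_H=\sum_{l=0}^Hn_l\Lambda_l,$$

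where the coefficients $n_l$ are nonnegative and sum to $m/p$. Let $M_l=n_0+\dots+n_{l-1}\le m/p$. Summation by parts gives

$$\nu=\frac mp\Lambda_H-\sum_{l=1}^HM_l(\Lambda_l-\Lambda_{l-1}).\tag{14}$$

Assign weight $0$ to the points in (a) and weight $2/\delta$ to the points in (c). Assign weight $-(4M_l/\mu_1)A_zA_z'$ to a point in (b) at height $l$. The weighted rate of (c) is $(m/p)\Lambda_H$. The weighted rate of (b) at height $l$ is $-M_l(\Lambda_l-\Lambda_{l-1})$. By (14), Lemma 2 applies with $w_S=1$ for all $S$. Therefore

$$\mathsf J(\phi)=\mathbb E\big[(\mathbb E[T+G\mid\Pi])^2\big],\qquad T=\frac2\delta\sum_v\sum_{z\in V_v}\phi(z),\qquad G=\sum_v\sum_{z\in U_v}c_zA_zA_z',$$

where $|c_z|\le(4H/\delta)|\phi(z)|$.

*Step 2: Applying Lemma 1.* Let $\mathcal U$ consist of the processes $U_v$ and $V_v$, without signs and without the outcomes of the offers. Then $T$ and the $c_z$ are functions of $\mathcal U$, and $\mathbb E[G\mid\mathcal U]=0$. By Jensen's inequality,

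$$\mathsf J(\phi)\le\mathbb E\big[(T+\mathbb E[G\mid\Pi,\mathcal U])^2\big]=\mathbb ET^2+\mathbb E\big[(\mathbb E[G\mid\Pi,\mathcal U])^2\big].$$

There are $2^{L-H}$ nodes of height $H$, so $\mathbb ET^2=2^{L-H}\mu_2(2/\delta)^2$.

Given $\mathcal U$ and the signs, the datasets are independent, and the law of $D_k$ depends on the signs only through $C_k$. Averaging (3) shows that the hypothesis of Lemma 1 holds conditionally on $\mathcal U$, with each $U_v$ ordered by identifier. Thus

$$\mathsf J(\phi)\le\frac{2^{L-H+1}m}{p\delta}+\frac{16H^2}{\delta^2}\sum_v\mathbb E\sum_{z\in U_v}\phi(z)^2(a_z^2+a_z'^2).\tag{15}$$

*Step 3: Isolating one point.* By (2), the term of the node $v$ in the last sum equals

$$\mu_1\int\phi(z)^2\,\mathbb E^z[a_z^2+a_z'^2]\,\mathrm dP(z).$$

Here $\mathbb E^z$ refers to a copy of the construction in which the point $z=(x,y)$ is added to $U_v$, with fresh signs and fresh offers. In the rest of this step, $D_k$ and $\mathcal G_x$ refer to the copy before the addition.

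Condition on $\mathcal G_x$, and let

$$f_k=\mathbb E[\psi_k(\cdot,D_k)\mid\mathcal G_x],\qquad f_k^+=\mathbb E[\psi_k(\cdot,D_k\cup\{z\})\mid\mathcal G_x].$$

The datasets are conditionally independent, so $q_x=\prod_kf_k$. Replacing $f_k$ by $f_k^+$ in this product gives $q_x^{k,z}$.

Let $q_{s,s'}$ be the law of $\Pi$ when $(A_z,A_z')=(s,s')$. It is obtained from $q_x$ by replacing $f_k$ with $(1-p)f_k+pf_k^+$ for every client $k$ covered by an offer of $z$. Taking logarithms shows that $\mathsf D(q_x\|q_{s,s'})$ is the sum of $\mathsf D_p(q_x,q_x^{k,z})$ over those clients. Each client in $\mathcal K_v$ is covered for two of the four pairs $(s,s')$, so

$$\sum_{s,s'}\mathsf D(q_x\|q_{s,s'})=2\sum_{k\in\mathcal K_v}\mathsf D_p(q_x,q_x^{k,z}).\tag{16}$$

Let $\bar q_\pm=(q_{\pm1,1}+q_{\pm1,-1})/2$. By (1), the triangle inequality and convexity,

$$\begin{aligned}\mathbb E^z\big[(\mathbb E^z[A_z\mid\Pi,\mathcal G_x])^2\mid\mathcal G_x\big]&=\frac12\int\frac{(\bar q_+-\bar q_-)^2}{\bar q_++\bar q_-}\\&\le2\mathsf h^2(q_x,\bar q_+)+2\mathsf h^2(q_x,\bar q_-)\\&\le\sum_{s,s'}\mathsf D(q_x\|q_{s,s'}).\end{aligned}$$

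For fixed $z$, the variables on which $a_z$ is conditioned are functions of $(\Pi,\mathcal G_x)$. Jensen's inequality and (16) give

$$\mathbb E^za_z^2\le2\sum_{k\in\mathcal K_v}d_k(z),$$

and the same bound holds for $a_z'$. Each client lies below exactly $H$ nodes of heights $1,\dots,H$. Hence the sum over $v$ in (15) is at most $4H\mu_1\sum_k\int\phi^2d_k\,\mathrm dP$. Since $H\mu_1=\delta m/p$, this proves (11). ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

The laws $q=q_x$ and $q'=q_x^{k,z}$ are mixtures, with a common mixing measure, of transcript laws on neighboring inputs. They therefore satisfy the inequality of Definition 3 in both directions. The first goal is to deduce that

$$\mathsf D_p(q,q')\le p^2\chi+4p\eta.\tag{17}$$

Let $r=q'/q$ on $\{q>0\}$ and $g(r)=-\log(1-p+pr)$, so that $\mathsf D_p(q,q')=\mathbb E_qg(r)$. On $[0,\infty)$, the function $g$ is convex, decreasing and $2p$-Lipschitz. Let $\tilde r$ be the projection of $r$ onto $[e^{-\varepsilon},e^\varepsilon]$. Privacy gives

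$$\mathbb E_q(e^{-\varepsilon}-r)_+\le\eta,\qquad \mathbb E_q\tilde r\ge\int\min(q',e^\varepsilon q)\ge1-\eta.$$

Let $\bar g$ be the affine function that agrees with $g$ at $e^{\pm\varepsilon}$. Its slope lies in $[-2p,0]$, so

$$\mathbb E_qg(r)\le\mathbb E_qg(\tilde r)+2p\eta\le\bar g(\mathbb E_q\tilde r)+2p\eta\le\bar g(1)+4p\eta.$$

Moreover, $\bar g(1)=\mathbb Eg(R)$, where $R$ takes the values $e^{\pm\varepsilon}$ and has mean one. The variance of $R$ is $\chi$. The inequality $-\log(1+u)\le-u+u^2$, valid for $u\ge-1/2$, gives $\bar g(1)\le p^2\chi$. This proves (17).

Lemma 3 with $H=L$ now yields

$$\mathsf J(\phi)\le\frac m\delta\Big(\frac2p+64L^2K\chi\,p+256L^2K\eta\Big).$$

The choice $p=\min\{1/2,(32L^2K\chi)^{-1/2}\}$ proves (5), because $4\sqrt{32}<23$. ∎

For Corollary 1, let $\rho_0,\rho_1$ be the densities of $P_Y,P_Y'$, and let $\rho_s=(1-s)\rho_0+s\rho_1$. For $s\in(0,1)$, this family has the bounded log-derivative $(\rho_1-\rho_0)/\rho_s$. By (1), its Fisher information satisfies

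$$F_s\le\frac{2\,\mathsf h^2(P_Y,P_Y')}{\min(s,1-s)}.$$

Let $Q_s$ be the density of $\Pi$ under $\rho_s$. By Theorem 1, its Fisher information $4\|\partial_s\sqrt{Q_s}\|_2^2$ is at most $N_\star F_s$. Minkowski's inequality and $\int_0^1\min(s,1-s)^{-1/2}\,\mathrm ds=2\sqrt2$ give

$$\mathsf h(Q_0,Q_1)\le\frac12\int_0^1\sqrt{N_\star F_s}\,\mathrm ds\le2\sqrt{N_\star}\,\mathsf h(P_Y,P_Y').\qquad∎$$

## Appendix D: Proof of Theorem 2

Use the hierarchical profile with $p=1/2$. Suppose that a fair coin selects between two laws $q$ and $q'$. The mutual information between the coin and a sample is

$$\mathrm{JS}(q,q')=\tfrac12\mathsf D_{1/2}(q,q')+\tfrac12\mathsf D_{1/2}(q',q)\ge\tfrac12\mathsf D_{1/2}(q,q').$$

The transcript depends on the construction only through the datasets. Hence $\mathsf I\ge I(\Pi;\text{coins of the candidates}\mid\mathcal G_0)$. Apply the chain rule to these finitely many coins, in increasing order of identifier. The term of a candidate $z=(x,y)$ is the expected value of $\mathrm{JS}$ between two conditional laws of $\Pi$ given $\mathcal G_x$: one with $z$ dropped and one with $z$ kept.

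By (2), the sum over the candidates of client $k$ can be computed by adding $z$ to a copy of the construction. The two laws then become $q_x$ and $q_x^{k,z}$. Therefore

$$\mathsf I\ge2(1-\delta)m\sum_k\int\mathbb E\,\mathrm{JS}(q_x,q_x^{k,z})\,\mathrm dP(z)\ge\frac m2\sum_k\int d_k\,\mathrm dP.$$

Substituting this bound and $\phi^2\le\|\phi\|_\infty^2$ into (11) proves (6). ∎

## Appendix E: Proofs of Theorem 3 and Inequality (12)

Consider vectors $w$ indexed by $\{S:\nu_S>0\}$, with inner product $\langle w,w'\rangle=\sum_S\nu_Sw_Sw_S'$. Define the seminorm

$$\|w\|_\Pi=\Big\|\mathbb E\Big[\sum_Sw_S\sum_{z\in Z_S}\phi(z)\,\Big|\,\Pi\Big]\Big\|_2\le\sqrt{t\langle w,w\rangle}.$$

Then $\mathsf J(\phi)=\|\mathbf 1\|_\Pi^2$. Let $\mathcal A$ be the subspace of vectors of the form $(\alpha_S)$. Its orthogonal complement is

$$\mathcal A^\perp=\Big\{w:\ \sum_{S\ni k}\nu_Sw_S=0\text{ for all }k\Big\}.$$

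Let $\nu_S>0$, and split $S$ into two disjoint nonempty sets $S'$ and $S''$. Define

$$e^{S',S''}=\frac{\mathbf 1_S}{\nu_S}-\frac{\mathbf 1_{S'}}{\nu_{S'}}-\frac{\mathbf 1_{S''}}{\nu_{S''}}\in\mathcal A^\perp,$$

where $\mathbf 1_S$ is the coordinate vector of $S$. By heredity, this vector is well defined. These vectors span $\mathcal A^\perp$. Indeed, subtracting multiples of them in decreasing order of $|S|$ reduces any $w\in\mathcal A^\perp$ to an element of $\mathcal A^\perp$ supported on singletons, and such an element is zero.

Let $\underline\nu$ be the smallest positive entry of $\nu$. Generate part of the data from a Poisson process of rate $4t\underline\nu$ whose points carry independent uniform signs. Give $z$ to the clients in $S'$ if $A_z=1$, and to those in $S''$ if $A_z'=1$. This supplies rate $t\underline\nu$ to each of $S$, $S'$ and $S''$. Generate the remaining points independently. By Lemma 2,

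$$\|e^{S',S''}\|_\Pi=\underline\nu^{-1}\Big\|\mathbb E\Big[\sum_z\phi(z)A_zA_z'\,\Big|\,\Pi\Big]\Big\|_2.$$

Condition on everything except the signs. Lemma 1 then applies to a tree with two leaves, one formed by the clients in $S'$ and the other by all the remaining clients. Its two inequalities and Jensen's inequality give

$$\|e^{S',S''}\|_\Pi^2\le2\,\underline\nu^{-2}\|\phi\|_\infty^2\,\mathsf I.$$

Consequently, each fixed $w\in\mathcal A^\perp$ satisfies

$$\|w\|_\Pi\le C_{\nu,w}\|\phi\|_\infty\sqrt{\mathsf I},\tag{18}$$

with a constant depending only on $\nu$ and $w$.

The projection of $\mathbf 1$ onto $\mathcal A$ has squared norm $N(\nu)$. The triangle inequality and (18), applied to the residual, prove (9).

For (12), define $\|w\|_O\le\|w\|_\Pi$ by conditioning on $O$. Let $\mathcal F$ be the subspace of vectors supported on $\{S:j\in S\}$. By Definition 5, $\|w\|_O=0$ for all $w\in\mathcal F$. Since $(\mathcal A\cap\mathcal F^\perp)^\perp=\mathcal A^\perp+\mathcal F$, there is a decomposition

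$$\mathbf 1=w_1+w_2+w_3,\qquad w_2\in\mathcal A^\perp,\quad w_3\in\mathcal F,$$

where $w_1$ is the projection of $\mathbf 1$ onto $\mathcal A\cap\mathcal F^\perp$. By heredity, this intersection corresponds exactly to the vectors $\alpha$ allowed in the definition of $N_{-j}(\nu)$. Hence $\langle w_1,w_1\rangle=N_{-j}(\nu)$, and (12) follows from (18). ∎

## Appendix F: Proofs of the Risk Bounds in Theorems 4 and 5

*Lower bounds.* The score at $\theta$ is $\phi_\theta(y)=(y-\theta)/\sqrt{1-\theta^2}$, and one data point has Fisher information $1/(1-\theta^2)$. For $|\theta|\le1/2$, it holds that $\|\phi_\theta\|_\infty^2\le3$.

The van Trees inequality [22] bounds the Bayes risk below by the inverse of the sum of two terms: the average Fisher information of the observation, and the Fisher information of the prior. The squared-cosine prior on $[-r,r]$ has Fisher information $\pi^2/r^2<10/r^2$. Hence, for $r\in(0,1/2]$,

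$$\sup_\theta\mathbb E(\hat\theta-\theta)^2\ge\Big(\frac{\sup_{|\theta|\le r}\mathsf J_{\hat\theta}(\phi_\theta)}{1-r^2}+\frac{10}{r^2}\Big)^{-1},$$

where $\mathsf J_{\hat\theta}\le\mathsf J$.

Take $r=1/2$. The lower bound in (i) follows from (5) and $\mathsf J\le Km$. The lower bound in (ii) follows in the same way from (6) with $H=L$. For (iii) and Theorem 5, use (9) and (12), let $t\to\infty$, and then let $r\to0$.

*Upper bounds in (iii) and Theorem 5.* Choose a maximizer $\alpha$ in (8), scaled so that $\sum_S\nu_S\alpha_S=1$. Each client sends its two integers. The mean of (7) is $T/D$, where

$$T=\sum_S\alpha_S\sum_{z\in Z_S}y,\qquad D=\sum_S\alpha_S|Z_S|.$$

The output is the projection of $T/D$ onto $[-1,1]$, or zero if $D\le0$. Direct calculation gives $\mathbb E(T-\theta D)^2=t(1-\theta^2)/N(\nu)$. Poisson tail bounds give $\Pr(D<t-t^{2/3})=o(1/t)$. The risk is therefore at most $(1+o(1))/(tN(\nu))$.

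For Theorem 5, use the restricted maximizer. The output then depends only on the processes $Z_S$ with $j\notin S$, so it unlearns client $j$.

*A common scheme for (i) and (ii).* Divide $[0,1]$ into $Km$ equal intervals, called buckets. The *occupancy* of a bucket is the number of clients holding a point whose identifier lies in it.

Suppose that the first round publicly selects some buckets to keep. Given the data, it keeps the buckets independently, a bucket of occupancy $s$ with probability $\kappa(s)$, where

$$\kappa(1)\ge\tfrac12,\qquad\kappa(s)\le\tau/s\quad\text{for }1\le s\le K.\tag{19}$$

The second condition always holds with $\tau=K$.

In the second round, each client sends the number of its points in kept buckets and the sum of their labels. Each integer is perturbed by independent noise of mean zero and variance at most $32m$. Let $D$ and $T$ be the respective totals, and form the output from $T/D$ as above.

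The labels are independent of the first round, and a point of $Z_S$ lies in a bucket of occupancy at least $|S|$. Hence

$$\mathbb E(T-\theta D)^2\le\sum_k\nu_{\{k\}}+\tau\sum_{|S|\ge2}|S|\nu_S+64Km\le(65+\delta\tau)Km.$$

Call a bucket *good* if it is kept and contains exactly one point of $D_0$, held by a single client. The buckets are good independently, each with probability at least $e^{-1}(1-\delta)/2\ge1/11$. Before noise, $D$ is at least the number of good buckets. Chebyshev's inequality gives $\Pr(D<Km/22)=O(1/(Km))$. Since the squared error is at most $4$,

$$\mathbb E(\hat\theta-\theta)^2=O\Big(\frac{1+\delta\min\{K,\tau\}}{Km}\Big).\tag{20}$$

*Upper bound in (i).* Let $\varepsilon_2=\min\{\varepsilon/2,1\}$ and $\varepsilon_1=\varepsilon-\varepsilon_2$, so that $\chi(\varepsilon_1)\ge\chi/9$. The first round uses randomized response [21]. For each bucket, each client publishes whether it occupies the bucket, flipping the answer with probability $1/(1+e^{\varepsilon_1})$. An affine function of the sum of the answers is an unbiased estimate of the occupancy, with variance $\sigma^2=K/\chi(\varepsilon_1)$.

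Keep the bucket if this estimate is at most $u=1+2\sigma$. Chebyshev's inequality gives $\kappa(1)\ge3/4$, and $\kappa(s)\le4\sigma^2/s^2\le2u/s$ for $s\ge2u$. For $s<2u$, the bound $\kappa(s)\le2u/s$ is trivial. Thus (19) holds with $\tau=2u\le2+12\sqrt{K/\chi}$.

In the second round, use integer noise whose probability at $n$ is proportional to $e^{-\varepsilon_2|n|/2}$. Its variance is at most $8/\varepsilon_2^2\le32m$. Adding one point at one client changes at most one occupancy bit. For a fixed first round, it changes each of that client's two integers by at most one. The protocol is therefore $(\varepsilon,0)$-private, and (20) gives the claim.

*Upper bound in (ii).* Each client announces each bucket it occupies, independently with probability $\rho\le1/2$. The unannounced buckets are kept, and no noise is added. Then $\kappa(s)=(1-\rho)^s$, so (19) holds with $\tau=1/\rho$.

With standard prefix codes for the integers, the expected length is at most $C_0(K+\rho Km)\log(2Km)$ bits, for an absolute constant $C_0$. If $B\ge2C_0K\log(2Km)$, the choice

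$$\rho=\min\Big\{\frac12,\ \frac{B}{2C_0Km\log(2Km)}\Big\}$$

respects the budget, and (20) gives the claim. ∎
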